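\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Kinetics without a Markov model: the optimal cost of integrated correlation functions when the thermodynamics is known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-ensemble estimators such as dTRAM take the thermodynamics from biased simulations, so that a small amount of unbiased simulation may suffice for the kinetics. We determine how much is needed, without assuming that the discretized dynamics is Markovian. We assume that the underlying dynamics is reversible with nonnegative spectrum, and that the biased simulations supply the probabilities of $n$ discrete states and independent equilibrium configurations within each state. We give a protocol that doubles and prunes trajectories. With probability $1-\delta$ it estimates the matrix of state correlation functions, integrated over a window of $T$ frames, to relative error $\varepsilon$ in every direction. It takes $O(nT\ln T\,\varepsilon^{-2}\ln(n/\delta))$ simulation steps, however small the state probabilities are. For small $\varepsilon,\delta$ and $T\ge32$, no protocol that observes only the discrete states improves on this worst-case cost by more than a constant factor. Protocols that fix their trajectory lengths before launch need $T^2$ in place of $T\ln T$. If the relaxation time is at most $T$, then at fixed accuracy the same order of cost yields the integrated correlation times of all observables of the discrete state, the associated two-state rate constants, and the mean waiting times of sufficiently rare states.
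\end{abstract}

\maketitle

\section{Introduction}

A ligand may bind to a protein within microseconds and stay bound for hours. Such a system relaxes quickly, yet a direct simulation will never show the dissociation event. Enhanced sampling removes this obstacle for thermodynamics. Rare states are populated in biased ensembles, and their probabilities are recovered by reweighting \cite{WHAM}. The bias changes the dynamics, so rates do not follow in the same way.

Markov state models (MSMs) obtain kinetics from transition counts between discrete states \cite{Prinz}. The discrete transition-based reweighting analysis method (dTRAM) of Wu, Mey, Rosta and No\'e \cite{dTRAM} couples the MSMs of several ensembles through their equilibrium distributions. One of its aims was to give MSMs the speedup of enhanced sampling, but the estimation of kinetics was left to later work. Trendelkamp-Schroer and No\'e \cite{TSN} identified the mechanism: once the equilibrium probabilities are known, detailed balance makes it enough to observe the faster direction of each transition. This principle has been used with TRAM to reach very slow rates \cite{TRAM,Paul}.

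Two questions remain. The first is how much unbiased simulation is needed once the thermodynamics is known. The second is whether the gain survives when the discretized process has memory, as it usually does \cite{Sarich}. Existing theory treats parts of this problem. A single trajectory of a finite reversible chain determines the relaxation time after about $t_{\rm rel}/\min_i\pi_i$ steps \cite{Hsu}, which is prohibitive when states are rare. Relative errors of rare-event estimates have been analyzed for fully observed finite chains \cite{ChengWeare}. Memory can be accounted for by integrated correlation functions \cite{HS,IVAC} or by suitably weighted transition matrices \cite{AWZ}, but these results do not determine the necessary amount of simulation. The closest sampling method is S-shooting \cite{Sshoot}, which reweights trajectories of fixed length launched forward and backward from a rare region.

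The present paper answers both questions for integrated correlation functions, assuming that the biased simulations deliver state probabilities and independent configurations in local equilibrium. For $n$ states, a window of $T$ frames, relative error $\varepsilon$ and failure probability $\delta$, the worst-case number of simulation steps is
\begin{equation}
\Theta\big(\cN\,T\ln T\big),\qquad \cN:=\frac{n}{\varepsilon^{2}}\ln\frac n\delta ,
\label{eq:main}
\end{equation}
with universal constants, for $T\ge32$, $\varepsilon\le1/600$ and $\delta\le1/4$. Theorem \ref{thm:upper} gives a protocol with this cost for every reversible dynamics with nonnegative spectrum and every partition. Theorem \ref{thm:lower} gives the matching lower bound for all protocols that see only state labels. It also shows that swarms of trajectories with preset lengths cost order $\cN T^2$, whichever estimator is applied to them. The saving therefore cannot be obtained by a better analysis of the usual data.

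The protocol combines several known ideas. Recursive doubling appears in the dimerization algorithm for polymers \cite{Alex}, and the unbiased removal of trajectories in weighted ensemble simulation \cite{HuberKim}. Sampling by leverage scores, and its use for powers of a known transition matrix, come from graph sparsification \cite{SS,PS}. The new observation is that the leverage score of a trajectory's histogram is subadditive under concatenation. This lets us sample by leverage for a hidden dynamics that can only be simulated. Our lower bound uses mixtures of coins, as in Refs.~\cite{JHR,LV}. Lee and Valiant \cite{LV} obtained sharp estimation bounds for coins separated by one known gap. The factor $\ln T$ requires an inequality over all scales of bias at once, which we prove in Appendix B.

\section{Doubling and pruning}

\subsection{Dynamics, thermodynamic input and cost}

Let $P$ be the Markov kernel that advances the unbiased dynamics by one frame on a standard Borel configuration space, and let $\mu$ be its equilibrium distribution. We assume:

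\medskip\noindent
(A) $P$ is reversible with respect to $\mu$ and positive semidefinite on $L^2(\mu)$.
\medskip

\noindent
This holds for overdamped Langevin dynamics and reversible jump processes at any frame spacing, and for any reversible Monte Carlo chain saved every second move. The relaxation time is $t_{\rm rel}=1/(1-\lambda_*)$, where $\lambda_*$ is the top of the spectrum on functions of mean zero.

The space is partitioned into states $A_1,\dots,A_n$, with $n\ge2$, $\pi_i=\mu(A_i)>0$ and local equilibria $\mu_i=\mu(\,\cdot\mid A_i)$. Nothing is assumed about the quality of the partition.

In the setting of dTRAM the bias factors are constant on each state. An equilibrium frame of any biased ensemble, given that it lies in $A_i$, then has law $\mu_i$, and reweighting estimates $\pi$. We idealize this output as follows.

\medskip\noindent
(B) We are given probabilities $\hat\pi_i$ and can draw independent configurations from distributions $\hat\mu_i$ on $A_i$. The mixture $\hat\mu=\sum_i\hat\pi_i\hat\mu_i$ satisfies $e^{-\eta}\le d\hat\mu/d\mu\le e^{\eta}$ for some $0\le\eta\le1/4$.
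\medskip

\noindent
The input is \emph{exact} if $\eta=0$. A \emph{protocol} knows $\hat\pi$ and uses two operations.
\begin{itemize}
\item A \emph{draw} names a state $i$ and stores a new configuration from $\hat\mu_i$.
\item A \emph{step} names any stored configuration $x$, stores a successor generated from $P(x,\cdot)$, and reports the state label of that successor.
\end{itemize}
Each choice may be randomized and may depend on all labels seen so far. Long trajectories, adaptive seeding and splitting methods that use the states as bins are all protocols. A \emph{swarm protocol} is one that decides, before each draw, how many trajectories to launch from that configuration and how long each will be. This decision may depend on all earlier trajectories.

Throughout, $0<\varepsilon,\delta\le1/4$, $T$ is an integer, and $C,c$ are positive universal constants.

\subsection{Kinetic quantities}

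Let $Q_t$ be the law of $t$ consecutive equilibrium frames $\omega=(x_1,\dots,x_t)$, and let $h(\omega)\in\mathbb{N}^n$ be the histogram of their states. The correlation functions are $C_{ij}(s)=\Pr(x_0\in A_i,\,x_s\in A_j)-\pi_i\pi_j$. Our main targets are
\begin{equation}
\Gamma_t=\frac1t\Cov_{Q_t}(h)=\sum_{|s|<t}\Big(1-\frac{|s|}t\Big)C(s),
\qquad
\Gamma_\infty=\sum_{s\in\mathbb{Z}}C(s).
\end{equation}
We say that $\hat\Gamma$ has \emph{relative error} $\varepsilon$ if $(1-\varepsilon)\Gamma\preceq\hat\Gamma\preceq(1+\varepsilon)\Gamma$ in the order of quadratic forms. This requires relative accuracy for all observables of the discrete state at once, including those supported on very rare states.

We also consider the waiting time $\tau_i=\min\{s\ge1:x_s\in A_i\}$ from equilibrium, its mean $M_i$, and the visit probability $v_i(t)=\Pr(\tau_i\le t)$.

Both kinds of quantity are obtained from a matrix $H_t=\E_{Q_t}Y$, where
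\begin{equation}
Y(\omega)=h(\omega)h(\omega)^{\top}
\qquad\text{or}\qquad
Y(\omega)=\diag\big(1_{h_i(\omega)>0}\big).
\label{eq:Y}
\end{equation}
The second choice gives $H_t=\diag(v_i(t))$. For the first choice, $\one^\top h=t$ implies
\begin{equation}
\Gamma_t=\frac1t\Big(H_t-\frac{H_t\one\one^\top H_t}{\one^\top H_t\one}\Big),
\qquad
f^\top\Gamma_tf=\frac1t\min_{z\in\mathbb{R}}\,(f-z\one)^\top H_t(f-z\one).
\label{eq:schur}
\end{equation}
Given an estimate $\hat H_t$, we define $\hat\Gamma_t$ by the same formula. For both choices $H_1=\diag(\pi)$, so the thermodynamic input provides the starting value $\hat H_1=\diag(\hat\pi)$.

\subsection{The protocol}

Split a path $\omega$ of length $t\ge2$ into its first $\lceil t/2\rceil$ frames $\omega'$ and its remaining frames $\omega''$. Define two scores recursively by
\begin{equation}
q(\omega)=r(\omega')+r(\omega''),\qquad
r(\omega)=\min\big\{q(\omega),\ \tr\big(\hat H_t^{-1}Y(\omega)\big)\big\}.
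\label{eq:score}
\end{equation}
A single frame in state $i$ has $r=1/\hat\pi_i=\tr(\hat H_1^{-1}Y)$. The trace is read as $+\infty$ if $\hat H_t$ is singular. The scores depend only on state labels, and $q$ uses only estimates at lengths below $t$.

For a parameter $m>0$, two procedures call each other.
\begin{itemize}
\item $\textsc{Grow}(t)$, for $t\ge2$. Call $\textsc{Keep}(\lceil t/2\rceil)$ and continue each returned path forward to length $t$. Independently call $\textsc{Keep}(\lfloor t/2\rfloor)$ and continue each returned path backward to length $t$. Return all these paths.
\item $\textsc{Keep}(t)$. If $t=1$, draw a Poisson number of configurations with mean $m$ in each state. Otherwise call $\textsc{Grow}(t)$ and retain each path independently with probability $r(\omega)/q(\omega)$.
\end{itemize}
To continue a path backward, run $P$ from its first frame and prepend the new frames in reverse order.

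Given a horizon $T$, let $\cT$ consist of $T$ and all lengths $t\ge2$ reached from it by repeated splitting. For each $t\in\cT$ in increasing order, make a fresh call of $\textsc{Grow}(t)$ with $m=m_t$, and set
\begin{equation}
\hat H_t=\frac1{m_t}\sum_{\omega\in\textsc{Grow}(t)}\frac{Y(\omega)}{q(\omega)},
\qquad
m_t=\frac{9}{\varepsilon^2}\ln\frac{18nT}{\delta t}.
\label{eq:est}
\end{equation}
To make the cost bound deterministic, we execute each recursion from its deepest level upward. We give up if the calls of \textsc{Keep} at some depth $j\ge1$ would together return more than $6nm_t2^j$ paths.

\begin{theorem}\label{thm:upper}
Assume {\rm(A)} and {\rm(B)}, and let $T\ge2$. For either choice in Eq.~\eqref{eq:Y}, the protocol makes at most $C\cN T$ draws and $C\cN T\ln T$ steps. With probability at least $1-\delta$,
\begin{equation}
(1-\varepsilon)e^{-\eta}H_t\preceq\hat H_t\preceq(1+\varepsilon)e^{\eta}H_t
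\qquad\text{for all }t\in\cT.
\label{eq:guarantee}
\end{equation}
On this event the same bounds hold for $\hat\Gamma_t$ relative to $\Gamma_t$ (first choice), or for every $\hat v_i(t)$ relative to $v_i(t)$ (second choice).
\end{theorem}

The proof is in Appendix A.1--4. Each doubling roughly halves the total number of paths, so every level of the recursion costs about the same. The theorem needs no bound on $t_{\rm rel}$. The input error appears once, as the factor $e^{\pm\eta}$, and does not accumulate over the levels.

Assumption (A) is used only to run backward and to obtain, with $\kappa=1$,
\begin{equation}
H_s/s\preceq\kappa\,H_t/t\qquad(1\le s\le t\le T,\quad Y=hh^\top).
\label{eq:mono}
\end{equation}
If the dynamics is reversible up to a momentum flip that preserves the states, one can run backward by flipping momenta. Provided Eq.~\eqref{eq:mono} holds with a known $\kappa\ge1$, Theorem \ref{thm:upper} then remains valid with $m_t$ and both costs multiplied by $\kappa$. We carry $\kappa$ through the proof.

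\subsection{Rates, timescales and the choice of the horizon}

The horizon has to exceed the relaxation time only by a factor that depends on the accuracy. It need not approach the waiting time of any rare event.

\begin{corollary}\label{cor}
Assume {\rm(A)}, {\rm(B)} and $t_{\rm rel}\le T$ with $T\ge2$. Each of the following holds with probability at least $1-\delta$ and takes at most $C\cN t\ln t$ steps.

{\rm(a)} For $t=\lceil T\ln(1/\varepsilon)\rceil$, the matrix $\hat\Gamma_\infty=2\hat\Gamma_{2t}-\hat\Gamma_t$ estimates $\Gamma_\infty$ with relative error $4\varepsilon+5\eta$.

{\rm(b)} For $t=\lceil T/\varepsilon\rceil$, the number $t/\hat v_i(t)$ estimates $M_i$ with relative error $C(\varepsilon+\eta)$, simultaneously for all states with $M_i\ge T/\varepsilon^2$.
\end{corollary}

The proof is in Appendix A.5. To interpret part (a), take exact input and put
\[
G=\tfrac12\big(\Gamma_\infty+C(0)\big)=\sum_{s\ge0}C(s).
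\]
This matrix inherits the relative error of $\Gamma_\infty$. It is the discrete-time form of the matrix from which Hummer and Szabo construct their reduced rate model \cite{HS}. For a proper union of states $B$, the integrated correlation time and the associated two-state rate constants are
\begin{equation}
t_B=\frac{1_B^\top G\,1_B}{\pi_B(1-\pi_B)},\qquad
k_{\rm in}=\frac{\pi_B}{t_B},\qquad k_{\rm out}=\frac{1-\pi_B}{t_B}.
\end{equation}
One run determines these for all $B$, even when $k_{\rm in}$ is exponentially small.

The matrix $G$ also locates the relaxation times of the full dynamics. Suppose that the top of the nontrivial spectrum consists of eigenvalues $\lambda_1\ge\dots\ge\lambda_j$. Suppose also that each unit vector in the span of their eigenfunctions is within $L^2(\mu)$ distance $\rho<1$ of a function constant on the states. Then the $j$th largest generalized eigenvalue $\tilde t_j$ of $(G,C(0))$, taken modulo constants, satisfies the Rayleigh--Ritz bound
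\begin{equation}
\frac{1-\rho^2}{1-\lambda_j}\le\tilde t_j\le\frac1{1-\lambda_j}.
\label{eq:ritz}
\end{equation}
No lag time has to be selected. The use of integrated correlations for this purpose follows Ref.~\cite{IVAC}.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $T\ge32$ and $\varepsilon\le1/600$, and fix $t\in\{T,\infty\}$. Consider a protocol with exact input that makes at most $D\le\infty$ draws and at most $N$ steps. Suppose that it estimates $\Gamma_t$ with relative error $\varepsilon$, with probability at least $1-\delta$, for every finite system satisfying {\rm(A)}, $t_{\rm rel}\le T$ and $\pi_i=1/n$. Then

{\rm(a)} $N\ge c\,\cN T\ln T$;

{\rm(b)} $D+N/T\ge c\,\cN T$;

{\rm(c)} $N\ge c\,\cN T^2$ if it is a swarm protocol.
\end{theorem}

The proof is in Appendix B. Part (a) and Theorem \ref{thm:upper} give Eq.~\eqref{eq:main} for $\Gamma_T$. For $\Gamma_\infty$ the bounds match up to factors logarithmic in $1/\varepsilon$. By part (b), the order of our number of draws cannot be lowered unless order $\cN T^2$ steps are spent.

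Part (a) allows unlimited draws. It therefore covers unlimited independent sampling from any ensemble whose bias is constant on the states, since such a sample is a draw from a randomly chosen state.

\subsection{Two-way shooting is a special case}

Omit the pruning, so that $r=q$ at all lengths above one, and call $\textsc{Grow}(T)$ once. Each drawn configuration is then placed at a preset position in a window of $T$ frames. The completed window receives a weight inversely proportional to $q=\sum_ih_i/\hat\pi_i$. This is a multistate form of S-shooting \cite{Sshoot}, and it is a swarm protocol.

Appendix A.4 shows that it achieves Eq.~\eqref{eq:guarantee} at $t=T$ with $C\cN T^2$ steps. By Theorem \ref{thm:lower}(c), the optimal cost of $\Gamma_T$ among swarm protocols is thus $\Theta(\cN T^2)$.

\subsection{A Markovian discretization saves the logarithm}

Suppose that the input is exact and that the equilibrium sequence of labels is a Markov chain. Take one step from each of $m$ draws in every state, and let $c_{ij}$ be the transition counts. Estimate the equilibrium fluxes by
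\begin{equation}
\hat x_{ij}=\frac{c_{ij}+c_{ji}}{m/\pi_i+m/\pi_j}\qquad(i\ne j).
\label{eq:flux}
\end{equation}
This is the dTRAM expression for $\pi_ip_{ij}$ \cite{dTRAM} with all Lagrange multipliers set to $m$.

\begin{proposition}\label{prop:markov}
In this Markovian case, under {\rm(A)} and $t_{\rm rel}\le T$, Eq.~\eqref{eq:flux} yields $\Gamma_\infty$ with relative error $3\varepsilon$, with probability at least $1-\delta$, from at most $C\cN T$ steps.
\end{proposition}

The proof, a standard sparsification argument \cite{SS}, is in Appendix A.6. The factor $\ln T$ in Theorem \ref{thm:lower}(a) is therefore caused by memory.

\section{Illustrative example}

Consider three configurations $0,1,2$ and two states, $A=\{0\}$ and $B=\{1,2\}$. Let $\pi_B=u\le1/2$ and $T\ge2$. Configuration $2$ is a hidden trap that carries a fraction $1/T$ of the weight of $B$. Set $P(1,0)=1/2$ and $P(2,0)=1/T$, allow no moves between $1$ and $2$, and determine the moves out of $0$ by detailed balance. All holding probabilities are at least $1/2$, so (A) holds. The bound $\Var_\mu f\le\sum_x\mu(x)(f(x)-f(0))^2$ gives $t_{\rm rel}\le T$. As $u\to0$,
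\[
\frac{C_{BB}(s)}u\to\Big(1-\frac1T\Big)2^{-s}+\frac1T\Big(1-\frac1T\Big)^s,
\qquad t_B\to3-\frac2T .
\]

Without knowledge of $\pi$, the rate $k_{\rm in}=u/t_B$ requires order $1/u$ steps. Indeed, replacing $u$ by $u/2$ halves this rate in the limit, leaves both local equilibria unchanged, and alters the kernel by only $O(u)$ in total variation.

With $\pi$ known, an MSM at a lag of one frame is cheap but biased. For large $T$ it gives $t_B\approx2$ instead of $3$, even with infinite data. To measure the missing contribution one must find the trap, which takes about $T$ draws, and watch it for about $T$ frames. A swarm protocol has to fix the length before it knows whether a draw is trapped. Pruning discards most paths that have left $B$ and spends the long continuations on those that remain.

\section{Conclusions}

For reversible dynamics with nonnegative spectrum, known state probabilities and local equilibria make the cost of integrated correlations independent of how rare the states are. The relevant time is the relaxation time, and the discretization need not be Markovian. The optimal worst-case dependence on this time is $T\ln T$. Reaching it requires deciding, while a trajectory runs, whether to continue it.

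The results have the following limits. We do not account for the cost of producing the input (B), and frames from real biased simulations are correlated. The lower bounds are worst-case statements about state-discretized data. They do not apply to methods that inspect configurations inside a state or that model how a bias alters the dynamics \cite{DHAM}, and particular systems can be much cheaper. We claim no optimality for the waiting times in Corollary \ref{cor}(b). The protocol has not been tested numerically.

\section*{Appendix A: Derivation and proofs of the upper bounds}

\subsection*{A.1 Tools}

We use the standard facts that independent superposition, thinning and random displacement of Poisson processes give Poisson processes, with the correspondingly transformed intensities \cite{Kingman}. A Poisson variable of mean at most $\Lambda$ exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}$.

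We also use the matrix Chernoff inequality, Theorem 1.1 of Ref.~\cite{Tropp}, in the following form. Let $S$ be a finite sum of independent symmetric $n\times n$ matrices $X_k$ with $0\preceq X_k\preceq R\,\E S$. For $0<\varepsilon\le1$,
\begin{equation}
\Pr\big[(1-\varepsilon)\E S\preceq S\preceq(1+\varepsilon)\E S\big]\ge1-2n\,e^{-\varepsilon^2/(3R)}.
\label{eq:chernoff}
\end{equation}
The same bound holds for a sum over a Poisson process of finite total intensity $\Lambda$. Such a sum is the limit in total variation of sums of $K$ independent terms, each present with probability $\Lambda/K$, and all these sums have the same mean.

\subsection*{A.2 Law of the sampled paths}

In A.2 and A.3 the previously computed estimates are fixed, and the rule for giving up is ignored.

\begin{lemma}\label{lem:law}
There are functions $w_t$ with values in $[e^{-\eta},e^\eta]$ such that $\textsc{Keep}(t)$ returns a Poisson process of intensity $m\,w_t\,r\,Q_t$, and, for $t\ge2$, $\textsc{Grow}(t)$ returns one of intensity $m\,w_t\,q\,Q_t$.
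\end{lemma}

\begin{proof}
For $t=1$ the intensity is $m\sum_i\hat\mu_i=m\,r\,\hat\mu$, so we take $w_1=d\hat\mu/d\mu$.

For $t\ge2$, put $t'=\lceil t/2\rceil$ and $t''=\lfloor t/2\rfloor$. By the Markov property, forward continuation samples $\omega''$ from its conditional law under $Q_t$ given $\omega'$. By reversibility, backward continuation samples $\omega'$ from its conditional law given $\omega''$. By induction, the two parts of $\textsc{Grow}(t)$ are therefore independent Poisson processes with intensities $m\,w_{t'}(\omega')r(\omega')\,Q_t$ and $m\,w_{t''}(\omega'')r(\omega'')\,Q_t$. Their sum is $m\,w_t\,q\,Q_t$, where
\[
w_t(\omega)=\frac{w_{t'}(\omega')r(\omega')+w_{t''}(\omega'')r(\omega'')}{r(\omega')+r(\omega'')} .
\]
All scores are positive and finite, so $w_t$ is a convex combination of numbers in $[e^{-\eta},e^\eta]$. Thinning replaces $q$ by $r$.
\end{proof}

\subsection*{A.3 Bounds on the scores}

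Regard $f\in\mathbb{R}^n$ as a function that is constant on the states. Under (A) it has a spectral measure $\xi_f$ on $[0,1]$, and for $Y=hh^\top$,
\begin{equation}
\frac1t f^\top H_tf=\int g_t\,d\xi_f,\qquad g_t(\lambda)=\sum_{|s|<t}\Big(1-\frac{|s|}t\Big)\lambda^{|s|}.
\label{eq:spec}
\end{equation}
Since $g_t(\lambda)$ is nondecreasing in $t$, Eq.~\eqref{eq:mono} holds with $\kappa=1$. For the second choice of $Y$, the probabilities $v_i(t)$ are nondecreasing in $t$. In both cases every $H_t$ is positive definite.

\begin{lemma}\label{lem:score}
Let $t\in\cT$, and suppose that $\frac12H_s\preceq\hat H_s\preceq2H_s$ for all $s\in\cT\cup\{1\}$ with $s<t$. Then $\E_{Q_s}r\le2n$ for these $s$, and every path of length $t$ satisfies
\begin{equation}
\tr\big(H_t^{-1}Y(\omega)\big)\le2\kappa\,q(\omega).
\label{eq:lev}
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\E_{Q_s}r\le\tr(\hat H_s^{-1}H_s)\le2n$.

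For the second, unfold Eq.~\eqref{eq:score}, always following the term that attains the minimum. This cuts $\omega$ into consecutive pieces $\omega_k$, of lengths $t_k<t$ in $\cT\cup\{1\}$, such that
\[
q(\omega)=\sum_k\tr\big(\hat H_{t_k}^{-1}Y(\omega_k)\big)\ge\frac12\sum_k\tr\big(H_{t_k}^{-1}Y(\omega_k)\big).
\]
Suppose $Y=hh^\top$, and write $h^{(k)}=h(\omega_k)$. Then $h=\sum_kh^{(k)}$ and $t=\sum_kt_k$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:mono} give
\[
h^\top H_t^{-1}h\le\sum_k\frac t{t_k}\,h^{(k)\top}H_t^{-1}h^{(k)}\le\kappa\sum_kh^{(k)\top}H_{t_k}^{-1}h^{(k)},
\]
which proves Eq.~\eqref{eq:lev}. For the second choice of $Y$, the left side of Eq.~\eqref{eq:lev} is the sum of $1/v_i(t)$ over the visited states. Each of these is visited by some piece $\omega_k$, and $1/v_i(t)\le1/v_i(t_k)$.
\end{proof}

\subsection*{A.4 Proof of Theorem \ref{thm:upper}}

After $j$ splittings the length is $\lfloor T2^{-j}\rfloor$ or $\lceil T2^{-j}\rceil$. Those of these two values that lie in $\cT$ are at least $T2^{-j-1}$ and have sum at most $3T2^{-j}$. Hence the numbers $\delta_t=\delta t/(6T)$, $t\in\cT$, sum to at most $\delta$. Including the factor $\kappa$, we have $m_t=9\kappa\varepsilon^{-2}\ln(3n/\delta_t)$.

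\emph{Accuracy.} Equation \eqref{eq:guarantee} holds at length $1$ by (B). Fix $t\in\cT$, write $m=m_t$, and condition on the earlier runs, assuming that they satisfied Eq.~\eqref{eq:guarantee}. Since $\varepsilon,\eta\le1/4$, Lemma \ref{lem:score} applies. By Lemma \ref{lem:law}, the mean of the sum in Eq.~\eqref{eq:est} is $\bar H=\E_{Q_t}[w_tY]$. As $Y\succeq0$,
\[
e^{-\eta}H_t\preceq\bar H\preceq e^\eta H_t .
\]
By Eq.~\eqref{eq:lev}, each summand satisfies
\[
\frac{Y}{mq}\preceq\frac{\tr(H_t^{-1}Y)}{mq}\,H_t\preceq\frac{2\kappa e^\eta}m\,\bar H\preceq\frac{3\kappa}m\,\bar H .
\]
By Eq.~\eqref{eq:chernoff}, the bound \eqref{eq:guarantee} fails at length $t$ with probability at most $2\delta_t/3$.

At depth $j\ge1$ there are at most $2^j$ independent calls of \textsc{Keep}. By the two lemmas, each returns a Poisson number of paths with mean at most $2e^\eta nm\le3nm$. The probability of giving up is thus at most
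\[
\sum_{j\ge1}e^{-nm2^j}\le e^{-m}\le\delta_t/3 .
\]
Summing over $t\in\cT$ proves Eq.~\eqref{eq:guarantee}. The bounds pass to $\hat\Gamma_t$ through the minimum in Eq.~\eqref{eq:schur}.

\emph{Cost.} The run for length $t$ has depths $1\le j\le\lceil\log_2t\rceil$. At depth $j$, at most $6nm_t2^j$ paths are continued, each by at most $\lceil t2^{-j}\rceil\le2t2^{-j}$ steps. This run therefore takes at most $12nm_tt\lceil\log_2t\rceil$ steps and $24nm_tt$ draws. Finally,
\[
\sum_{t\in\cT}t\,m_t\le\frac{9\kappa}{\varepsilon^2}\sum_{j\ge0}3T2^{-j}\Big(\ln\frac{36n}\delta+j\ln2\Big)\le\frac{C\kappa T}{\varepsilon^2}\ln\frac n\delta .
\]
This proves both cost bounds. \qed

\medskip
Without pruning, Lemma \ref{lem:law} still holds, and Eq.~\eqref{eq:lev} follows by cutting $\omega$ into single frames. The same Chernoff bound then applies to one call of $\textsc{Grow}(T)$. We now give up only if the number of draws, which is Poisson with mean $nm_TT$, exceeds twice its mean. Each draw costs $T-1$ steps, so the total is at most $C\cN T^2$.

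\subsection*{A.5 Proof of Corollary \ref{cor} and Eq.~\eqref{eq:ritz}}

(a) For $f$ of mean zero, the integral in Eq.~\eqref{eq:spec} equals $f^\top\Gamma_tf$, and $\xi_f$ is supported on $[0,1-1/T]$. Summing the series gives
\[
g_\infty=\frac{1+\lambda}{1-\lambda},\qquad g_t=g_\infty-\frac{2\lambda(1-\lambda^t)}{t(1-\lambda)^2}.
\]
Since $2\lambda\le1+\lambda$ and $1-\lambda^t\le t(1-\lambda)$,
\[
0\le g_\infty-(2g_{2t}-g_t)=\frac{2\lambda^{t+1}(1-\lambda^t)}{t(1-\lambda)^2}\le\lambda^tg_\infty\le\varepsilon g_\infty .
\]
Apply Theorem \ref{thm:upper} with horizon $2t$. Both $\hat\Gamma_t$ and $\hat\Gamma_{2t}$ have relative error at most $(1+\varepsilon)e^\eta-1\le\varepsilon+3\eta/2$. As $\Gamma_t\preceq\Gamma_{2t}\preceq\Gamma_\infty$, the total relative error is at most $\varepsilon+3(\varepsilon+3\eta/2)$.

(b) We adapt an argument of Aldous and Brown \cite{AB} to show that
\begin{equation}
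\frac t{M_i+T+t}\le v_i(t)\le\frac{t+T}{M_i}.
\label{eq:AB}
\end{equation}
Let $K=P^{1/2}1_{A_i^c}P^{1/2}$, so that $0\preceq K\preceq P$ and $\Pr(\tau_i>t)=\langle1,K^t1\rangle$ for $t\ge0$. The spectral subspace of $K$ above $1-1/T$ contains no nonzero function of mean zero. Its dimension is therefore at most one.

If the dimension is zero, then $M_i\le T$ and $v_i(t)\ge1-(1-1/T)^t\ge t/(T+t)$. This implies Eq.~\eqref{eq:AB}.

Otherwise let $\phi$ be the top unit eigenfunction. Its eigenvalue is below $1$, since eigenvalue $1$ would force $\phi$ to be constant, whereas $\langle1,K1\rangle=1-\pi_i$. Write the eigenvalue as $1-1/M_*$, and put $a=\langle\phi,1\rangle^2$. Then
\[
1/M_*\ge\langle\phi,(I-P)\phi\rangle\ge(1-a)/T,
\qquad
a(1-1/M_*)^t\le\Pr(\tau_i>t)\le(1-1/M_*)^t .
\]
Summing over $t\ge0$ gives $M_*-T\le M_i\le M_*$. The same inequalities give $t/(M_*+t)\le v_i(t)\le(T+t)/M_*$, and Eq.~\eqref{eq:AB} follows.

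For $t=\lceil T/\varepsilon\rceil$ and $M_i\ge T/\varepsilon^2$, Eq.~\eqref{eq:AB} yields $M_i/(1+\varepsilon)\le t/v_i(t)\le(1+2\varepsilon)M_i$. Theorem \ref{thm:upper} with horizon $t$ completes the proof. \qed

\medskip
For Eq.~\eqref{eq:ritz}, note that $f^\top Gf=\langle f,(I-P)^{-1}f\rangle$ for $f$ of mean zero. The upper bound is then the min--max principle. For the lower bound, let $\phi$ be a unit vector in the span of the $j$ eigenfunctions, and let $f$ be its projection onto the functions constant on the states. Then $\langle f,\phi\rangle=\|f\|^2\ge1-\rho^2$, and
\[
\langle f,(I-P)^{-1}f\rangle\ge\frac{\langle f,\phi\rangle^2}{1-\lambda_j}\ge\frac{1-\rho^2}{1-\lambda_j}\,\|f\|^2 .
\]
The projection is injective on this span, so the bound holds on a space of dimension $j$.

\subsection*{A.6 Proof of Proposition \ref{prop:markov}}

Define $L$ by $f^\top Lf=\sum_{i<j}\pi_ip_{ij}(f_i-f_j)^2$, and define $\hat L$ in the same way from Eq.~\eqref{eq:flux}. Detailed balance gives $\E\hat L=L$. The $nm$ transitions are independent, and a transition from $i$ to $j$ contributes
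\[
\frac{(f_i-f_j)^2}{m(1/\pi_i+1/\pi_j)}\le\frac{\Var_\pi f}m\le\frac Tm\,f^\top Lf .
\]
By Eq.~\eqref{eq:chernoff} with $m=\lceil3T\varepsilon^{-2}\ln(2n/\delta)\rceil$, the matrix $\hat L$ has relative error $\varepsilon$ with probability at least $1-\delta$.

For a Markov chain, $f^\top Gf=\sup_g\{2\Cov_\pi(f,g)-g^\top Lg\}$. Substituting $\hat L$ gives $\hat G$ with relative error $4\varepsilon/3$. By (A), $\Gamma_\infty=2G-C(0)\succeq G$. Hence $2\hat G-C(0)$ has relative error at most $3\varepsilon$. \qed

\section*{Appendix B: Proof of the lower bounds}

\subsection*{B.1 Test systems}

Group the states into $d=\lfloor n/2\rfloor$ pairs, with labels $(p,\sigma)$ for $p=1,\dots,d$ and $\sigma=\pm1$. A configuration $(p,y,\sigma)$ also carries a hidden variable $y\in[-1,1]$, and has weight
\[
\mu(p,y,\sigma)=\nu_p(y)\,(1+\sigma y)/n .
\]
Here $\nu_p$ is a symmetric distribution with finite support. If $n$ is odd, the last state is a single configuration of weight $1/n$. All states then have probability $1/n$.

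Let $\Pi_0$, $\Pi_1$ and $\Pi_2$ be the kernels that resample from $\mu$ given nothing, given $(p,|y|)$, and given $(p,y)$, respectively. Let $R$ act on pair $p$ as $k_p\Pi_1+(1-k_p)\Pi_2$, with $k_p\in[0,1]$, and as the identity on the unpaired state. Set
\[
P=\frac1T\,\Pi_0+\Big(1-\frac1T\Big)R .
\]
The resampling kernels are orthogonal projections, so (A) holds and $t_{\rm rel}\le T$.

Let $f_p$ equal $\sigma$ on pair $p$ and zero elsewhere. Then $\Pi_0f_p=0$. For $s\ge1$, the function $R^sf_p$ equals $(1-k_p)^sy$ on pair $p$ and zero elsewhere. Consequently
\begin{equation}
F_p:=\frac n2f_p^\top\Gamma_tf_p=1+2\,\E_{\nu_p}[y^2]\sum_{1\le s<t}\Big(1-\frac st\Big)\Big(1-\frac1T\Big)^s(1-k_p)^s .
\label{eq:F}
\end{equation}

Put $\alpha=600\varepsilon\le1$. For $\theta\in\{0,1\}^d$, let $a_p=1+\alpha\theta_p$. We use three families indexed by $\theta$. In each of them, the remaining mass of $\nu_p$ sits at $y=0$.
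\begin{itemize}
\item Family (a). Let $J=\lfloor\log_4(T/8)\rfloor$, so that $J\ge1$ and $J\ge\frac17\log_2T$. For $1\le j\le J$ put $y_j=2^{-j}$ and $b_j=4^j/(JT)$. Then $b:=\sum_jb_j\le1/6$. Take $\nu_p(\pm y_j)=a_pb_j/2$ and $k_p=0$.
\item Family (b). Take $\nu_p(\pm1)=a_p/(2T)$ and $k_p=0$.
\item Family (c). Take $\nu_p(\pm1)=1/(2T)$ and $k_p=a_p/T$.
\end{itemize}

In families (a) and (b), $\E_{\nu_p}[y^2]=a_p/T$. Thus $F_p=1+a_pA$, where $A$ does not depend on $\theta$. Using $t\ge T$ and $(1-1/T)^{T-1}\ge e^{-1}$, we find $A\ge(T-1)/(eT)\ge1/3$. The two possible values of $F_p$ therefore have ratio at least $1+\alpha/4$.

In family (c), $F_p\le3$. By the mean value theorem and $(1-2/T)^{T-2}\ge e^{-2}$, the two values of $F_p$ differ by at least
\[
\frac{2\alpha}{T^2}\,e^{-3}\sum_{s=1}^{T-1}s\Big(1-\frac sT\Big)=\frac{\alpha(T^2-1)}{3e^3T^2}\ge\frac\alpha{61}.
\]

In all three families the ratio exceeds $1+3\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. An estimate of $\Gamma_t$ with relative error $\varepsilon$ thus determines the whole vector $\theta$.

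\subsection*{B.2 From information to cost}

Write $\mathbb{P}_\theta$ for the law of all observations, $\theta^p$ for $\theta$ with bit $p$ flipped, and ${\rm KL}$ for relative entropy. The following is a standard Fano-type argument.

\begin{lemma}\label{lem:fano}
Suppose that $\mathbb{P}_\theta(\hat\theta=\theta)\ge1-\delta$ for all $\theta$. Suppose also that there are random counts $N_p\ge0$ such that, for all $\theta$ and $p$,
\[
{\rm KL}(\mathbb{P}_\theta\|\mathbb{P}_{\theta^p})\le\iota\,\E_\theta N_p,\qquad\sum_p\E_\theta N_p\le\bar N .
\]
Then $\bar N\ge n\ln(n/\delta)/(24\iota)$.
\end{lemma}

\begin{proof}
Let $e_{\theta,p}=\mathbb{P}_{\theta^p}(\hat\theta=\theta)$. Data processing gives
\[
{\rm KL}(\mathbb{P}_\theta\|\mathbb{P}_{\theta^p})\ge(1-\delta)\ln(1/e_{\theta,p})-\ln2 .
\]
For a fixed true parameter, the $d$ outputs that are wrong in exactly one bit have total probability at most $\delta$. The average of $e_{\theta,p}$ over $(\theta,p)$ is therefore at most $\delta/d$. Jensen's inequality and $\delta\le1/4$ give
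\[
\iota\bar N/d\ge(1-\delta)\ln(d/\delta)-\ln2\ge\tfrac14\ln(d/\delta).
\]
Finally, $d\ge n/3$ and $(d/\delta)^2\ge n/\delta$.
\end{proof}

\subsection*{B.3 The information in one coin}

A coin of bias $y$ produces independent signs $\sigma_1,\sigma_2,\dots$ of mean $y$. Write $\E_0$ for expectation under the fair coin, $S_s=\sigma_1+\dots+\sigma_s$, and $\beta_j=\operatorname{artanh}y_j$. The equal mixture of the biases $\pm y_j$ has likelihood ratio
\[
Z_{j,s}=(1-y_j^2)^{s/2}\cosh(\beta_jS_s)
\]
with respect to the fair coin. Put $\psi(z)=(z-1)^2/(z+1)$. The essential point of the next lemma is that its constant does not depend on the number of scales $J$.

\begin{lemma}\label{lem:coin}
Every bounded stopping time $\tau$ satisfies
\[
\sum_{j=1}^Jy_j^{-2}\,\E_0\psi(Z_{j,\tau})\le\frac{128}3\,\E_0\tau .
\]
\end{lemma}

\begin{proof}
Write $Z=Z_{j,s}$ and $u=y_j\tanh(\beta_jS_s)$, so that $Z_{j,s+1}=Z(1+u\sigma_{s+1})$ and $|u|\le1/2$. Since $\psi(z)=z-3+4/(1+z)$, the conditional mean increment of $\psi$ under the fair coin is
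\[
\frac{4Z^2u^2}{(1+Z)\big((1+Z)^2-Z^2u^2\big)}\le\frac{16}3\,u^2\min(Z,1/Z).
\]
We have $\psi(Z_{j,0})=0$, and we may sum the increments up to $\tau$. It therefore suffices to show, for every $s$ and every value of $S_s$, that
\begin{equation}
\sum_j\tanh^2(\beta_jS_s)\,\min(Z_{j,s},1/Z_{j,s})\le8 .
\label{eq:scales}
\end{equation}

Put $x_j=y_j|S_s|$ and $z_j=y_j^2s$. For $0<y\le1/2$ we have $y\le\operatorname{artanh}y\le4y/3$ and $y^2\le-\ln(1-y^2)\le4y^2/3$. Hence
\[
x_j-\ln2-\tfrac23z_j\le\ln Z_{j,s}\le\tfrac43x_j-\tfrac12z_j .
\]
We split the indices into three groups.

The indices with $x_j\le1$ contribute at most $\frac{16}9\sum_{k\ge0}4^{-k}<2.4$.

Among the indices with $x_j>1$, the ratio $z_j/x_j$ halves when $j$ increases by one. It lies in $(3/4,4)$ for at most three indices, and these contribute at most $3$.

For the remaining indices, the bounds on $\ln Z_{j,s}$ give $\min(Z_{j,s},1/Z_{j,s})\le2e^{-x_j/2}$. They contribute at most $2\sum_{k\ge0}e^{-2^k/2}<2.3$.

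This proves Eq.~\eqref{eq:scales}.
\end{proof}

Now draw the bias from the distribution in family (a), with multiplier $a\in\{1,1+\alpha\}$, and let $a'$ be the other value. The signs up to time $\tau$ have density
\[
\Lambda_a=1+aW,\qquad W=\sum_jb_j(Z_{j,\tau}-1),
\]
with respect to the fair coin. Since $1\le a\le2$ and $b\le1/6$, both multipliers satisfy $\Lambda_a\ge2/3$ and $\Lambda_a\ge\sum_jb_j(1+Z_{j,\tau})$. The Cauchy--Schwarz inequality then gives
\[
W^2/\Lambda_{a'}\le\sum_jb_j\psi(Z_{j,\tau}).
\]
We bound relative entropy by the $\chi^2$ divergence, and use $b_j=y_j^{-2}/(JT)$ and Lemma \ref{lem:coin}. For the two stopped laws this yields
\begin{equation}
{\rm KL}(a\|a')\le\alpha^2\,\E_0\frac{W^2}{\Lambda_{a'}}\le\frac{128\alpha^2}{3JT}\,\E_0\tau\le\frac{64\alpha^2}{JT}\,\E_a\tau .
\label{eq:onecoin}
\end{equation}
The last step uses $\E_a\tau=\E_0[\Lambda_a\tau]\ge\frac23\E_0\tau$.

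\subsection*{B.4 Proof of Theorem \ref{thm:lower}}

When all $k_p=0$, any protocol can be simulated from a supply of independent coins for each pair $p$, with biases drawn from $\nu_p$.

To simulate a draw in state $(p,\sigma)$, take a new coin of pair $p$ and flip it once. If the result is $-\sigma$, reverse all signs of this coin. By the symmetry of $\nu_p$, its effective bias then has law $\nu_p(y)(1+\sigma y)$, as required.

To simulate a step, make a draw in a uniformly chosen state with probability $1/T$. Otherwise flip the coin attached to the chosen configuration, and attach the same coin to the successor. This also covers repeated steps from one stored configuration. The unpaired state needs no coin.

\emph{Part (a).} Use family (a). A draw tells the protocol nothing, so it can be postponed until the first step from the drawn configuration. The simulation then makes at most $2N$ flips. We take the entire record of these flips, together with the auxiliary randomness, as the observation.

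Represent each coin by a tape of signs generated in advance. The log-likelihood ratio between $\theta$ and $\theta^p$ is a sum over the coins of pair $p$, with one term for the part of each tape that was read. Fix one such coin, and condition on all other tapes and on the auxiliary randomness. These are independent of its tape. Whether entry $s+1$ of its tape is ever read then depends only on the first $s$ entries, so the number of entries read is a bounded stopping time. This reduction to one coin is in the spirit of Ref.~\cite{LV}.

Apply Eq.~\eqref{eq:onecoin} conditionally and sum over the coins. With $N_p$ the number of flips in pair $p$,
\[
{\rm KL}(\mathbb{P}_\theta\|\mathbb{P}_{\theta^p})\le\frac{64\alpha^2}{JT}\,\E_\theta N_p .
\]
Lemma \ref{lem:fano} with $\bar N=2N$ gives $N\ge c\,\cN T\ln T$.

\emph{Part (b).} We may assume $D<\infty$. Use family (b), and reveal $|y|$ whenever a new coin is taken. Given $|y|$, the law of the flips does not depend on $\theta$. For $k,k'\in\{1/T,(1+\alpha)/T\}$,
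\begin{equation}
{\rm KL}\big({\rm Bernoulli}(k)\,\|\,{\rm Bernoulli}(k')\big)\le\frac{(k-k')^2}{k'(1-k')}\le\frac{2\alpha^2}T .
\label{eq:bern}
\end{equation}
By the chain rule, Lemma \ref{lem:fano} applies with $\iota=2\alpha^2/T$ and with $N_p$ the number of coins taken in pair $p$. The expected total number of coins is at most $D+N/T$, which proves (b).

\emph{Part (c).} Use family (c), in which $\mu$ does not depend on $\theta$. Take the full configurations along all trajectories as the observation, while the protocol continues to act on labels only. The kernels for $\theta$ and $\theta^p$ agree outside pair $p$. They also agree at $y=0$, where $\Pi_1$ and $\Pi_2$ coincide. From a configuration of pair $p$ with $|y|=1$, their relative entropy is at most $2\alpha^2/T$, by Eq.~\eqref{eq:bern} and data processing.

Along a trajectory, $(p,|y|)$ changes only when $\Pi_0$ is applied. Under $\mu$, and under each local equilibrium, the probability of $|y|=1$ given the pair is $1/T$. The same is therefore true at every fixed time after a draw. A swarm protocol fixes the lengths before the draw. Hence, if $N_p$ counts the steps taken from pair $p$, the expected number of these steps with $|y|=1$ is $\E_\theta N_p/T$.

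The chain rule now gives the hypothesis of Lemma \ref{lem:fano} with $\iota=2\alpha^2/T^2$ and $\bar N=N$. Thus $N\ge c\,\cN T^2$. \qed

\end{document}
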